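# Metric $k$-Clustering with a Weak Comparison Oracle by Peeling Short Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raychaudhury, Esmailpour, Galhotra and Sintos showed that an $n$-point metric space can be clustered using only a quadruplet oracle with persistent random errors. With $O(nk\,\mathrm{polylog}\,n)$ queries, they map the points to $O(k\,\mathrm{polylog}\,n)$ centers at a constant multiple of the optimal $k$-clustering cost.

We give a short proof of this theorem whose only outside ingredient is Hoeffding's inequality. The algorithm samples $O(\log n)$ centers, selects some of the shortest edges leaving them, removes the endpoints, and repeats. It neither sorts nor searches for nearest neighbors. It uses $O(k\log^3 n)$ centers and $O(nk\log^3 n)$ queries, and its cost ratio is $4$ for $k$-median and $8$ for $k$-means. The same selection routine gives self-contained proofs of their two theorems for doubling metrics, and extends the second from $k$-median to every $(k,p)$-objective.

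## 1 Introduction

A person or a learned model can often tell which of two pairs of items is more similar without being able to measure either distance. The *Rank-model* (R-model) describes this kind of access. An oracle compares two distances, errs with constant probability, and repeats its answer if asked again.

Raychaudhury, Esmailpour, Galhotra and Sintos [1] proved that this oracle suffices for constant-factor clustering if polylogarithmically more centers are allowed. Their algorithm repeatedly takes a sample and finds an approximately nearest sample point for most of the remaining points. Noise makes this step difficult. They apply a noisy sorting algorithm, build kernel and guard sets from a second sample, filter the points, simulate an oracle with bounded multiplicative error, and run a second sorting algorithm on the simulated oracle. This suggests a question.

*Can one cluster in the R-model using only coarse information about the ranks of the distances?*

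We show that one can. Among $m$ remaining points, a logarithmic sample contains a point with $\Omega(m/k)$ neighbors at a distance that the optimum can pay for. Every edge of rank $O(m/k)$ leaving the sample is therefore affordable, whether or not it leads to a nearest center. So it is enough to recognize ranks up to a constant factor, and a simple vote does that.

### 1.1 Problem Setup and Contributions

Let $(V,d)$ be a metric space with $n\ge2$ vertices. An *edge* is a pair $e=\{u,v\}$ of distinct vertices, and its length is $d(e)=d(u,v)$. We write $E(U)$ for the edges inside $U$, and $E(S,W)$ for those between $S$ and $W$. As in [1], all lengths are distinct. The space has *bounded doubling dimension* if, for a fixed integer $\lambda$, every ball is covered by $\lambda$ balls of half its radius. Constants in the doubling results may depend on $\lambda$.

**Clustering cost.** For $1\le k\le n$ and $p\ge1$, let
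$$\mathsf{OPT}_k^p=\min_{C\subseteq V,\ |C|=k}\ \sum_{v\in V}d(v,C)^p .$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

**Coreset+.** Following [1], an *$\alpha$-Coreset+* is a set $C\subseteq V$ of centers with a map $\mathcal M:V\to C$ such that $\sum_v d(v,\mathcal M(v))^p\le\alpha\,\mathsf{OPT}_k^p$. Its size is $|C|$.

**R-model.** A query names two distinct edges, and the oracle declares one of them shorter. Each unordered pair of edges has one answer, fixed for the whole execution. These answers are independent, and each is wrong with probability at most $1/4$. The error probability may vary from pair to pair.

**Our results.** We reprove the three algorithmic theorems of [1] with the bounds below. The first row is the main theorem, and its entire proof is Lemma 2.1 and Appendix A.

| Metric | Ratio $\alpha$ | Centers | Queries | Counterpart in [1] |
|---|---|---|---|---|
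| General | $2\cdot2^p$ | $O(k\log^3n)$ | $O(nk\log^3n)$ | Theorem 3.1 |
| Doubling | $2\cdot4^p$ | $O(k\log^5n)$ | $O((n+k^2)\log^7n)$ | Theorem 3.2 |
| Doubling | any fixed $\varepsilon>0$ | $O(k\log^6n)$ | $O((n+k^2)\log^9n)$ | Theorem 3.3 ($p=1$ only) |

In [1], $p$ is a constant, and the theorems leave the constant ratios and the logarithmic exponents unspecified. We have not optimized the exponents. In the second row, the construction of [1] uses one logarithmic factor fewer centers than ours.

### 1.2 Related Work

Addanki, Galhotra and Saha [2] studied $k$-center with a noisy quadruplet oracle. Galhotra et al. [3] and Raychaudhury et al. [4] treated $k$-median and $k$-means with additional exact distance queries. The paper [1] removed those queries and is the closest work to ours. Its proofs use the sorting algorithms of Geissmann et al. [5] and Acharya et al. [6], and a search structure from [4]. We use none of these results. Other work considers noisy numerical distances [7] or a separate ranking supplied by each point [8].

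Several of our ingredients have earlier sources. Removing points in rounds, and charging them to a radius at which $k$ balls cover a constant fraction of the points, is the successive sampling method of Mettu and Plaxton [9]. Deleting each sample to keep the rounds independent is the isolation argument of [1]. The loop in Lemma 2.1, which scores elements against a random sample and discards the losers, follows the maximum-finding algorithm of [2, Theorem 3.7]. We stop it at a prescribed rank and add a stricter final vote, which makes it a two-sided test.

For doubling metrics we adapt the ring-separator tree of Krauthgamer and Lee [10] (see also [11, §4.2]), replacing numerical radii by ranks of edges. As in [4], a search returns a short list of candidates. Lemma B.1 is a doubling analogue of the "123" inequality of Alon and Yuster [12]. Appendix C uses the exponential grid of Har-Peled and Mazumdar [13] in the analysis only, as is done for StreamKM++ [14].

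## 2 Technical Preliminaries

Let $L=\lceil c\log n\rceil$ for a large constant $c$. *With high probability* (w.h.p.) means with probability at least $1-n^{-a}$, where $a$ can be made any constant by increasing $c$. We may therefore take union bounds over polynomially many such events. Our bounds on centers and queries hold w.h.p., and an algorithm can abort if it exceeds them.

We use Hoeffding's inequality [15] in this form: the average of $\ell$ independent $[0,1]$-valued variables differs from its expectation by more than $0.01$ with probability at most $2e^{-\ell/5000}$.

Call a set of edges *fresh* if no two of its edges have yet been compared. Conditioned on the coins used and the answers seen so far, the answers within a fresh set still have their original independent distribution. Each probability estimate below is conditional on this history.

For an edge set $X$, let $\rho_X(t)$ be the $t$-th smallest length in $X$. All our queries are made through the following lemma.

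**Lemma 2.1 (Threshold test).** *Let $F$ be fresh, let $X\subseteq F$, and let $t$ be an integer with $L^2\le t\le|X|/20$. One can construct a set $J\subseteq X$ of at most $L^2$ reference edges and a procedure $\mathrm{Test}(X,t)$ that rejects the edges of $J$ and decides on any other edge by comparing it with them. W.h.p., for all $e\in F\setminus J$,*

1. *if $d(e)\le\rho_X(t)$, then $e$ is accepted;*
2. *if $d(e)>\rho_X(20t)$, then $e$ is rejected.*

*Constructing the test and evaluating it on all of $X$ takes $O(|X|L)$ queries, each involving an edge of $J$.*

*Proof.* A *vote* on an edge set $Y$ draws $L$ edges of $Y$ independently and uniformly. The *score* of an edge $e$ is the fraction of draws that the oracle declares shorter than $e$. (No edge is declared shorter than itself.) Let $q(e)$ be the fraction of $Y$ that really is shorter than $e$. If $|Y|\ge L$ and $Y\cup\{e\}$ is fresh, then w.h.p.
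$$\tfrac34q(e)-0.02\ \le\ \mathrm{score}(e)\ \le\ \tfrac34q(e)+0.27. \tag{1}$$
To see this, let $z$ be the fraction of all of $Y$ that the oracle would declare shorter than $e$. Its expectation lies between $\frac34q(e)$ and $q(e)+\frac14(1-q(e))$. Hoeffding's inequality over the answers puts $z$ within $0.01$ of its expectation. A second application, over the draws, puts the score within $0.01$ of $z$.

*Construction.* An edge *passes* a vote if its score is at most that vote's cutoff. Start with $Y=X$.

- While $|Y|>40t$, hold a vote on $Y$ with cutoff $2/3$. Delete from $Y$ the drawn edges and the edges that fail.
- Then hold one last vote on $Y$ with cutoff $1/3$.

Let $J$ consist of all drawn edges. The test accepts $e\notin J$ if it passes every vote. Every query involves a drawn edge, so before each vote the undrawn part of $F$ is fresh. We may thus assume (1) in every vote for all edges of that part.

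*The loop.* Call $e$ *short* if $d(e)\le\rho_X(20t)$. Inside the loop, a short edge has $q(e)\le1/2$, so it scores at most $0.645$ and passes. An edge with $q(e)\ge0.92$ scores at least $0.67$ and fails. Each iteration therefore leaves at most $0.92|Y|+1\le0.95|Y|$ edges. It follows that there are at most $L$ votes in all, that $|J|\le L^2\le t$, and that the number of queries is $O(|X|L)$.

*The last vote.* A short edge leaves $Y$ only by being drawn. So $Y$ now has at most $40t$ edges, of which at least $19t$ are short. If $d(e)\le\rho_X(t)$, then $e$ passed all earlier votes, and now $q(e)\le1/19$ gives a score below $0.31$. If $d(e)>\rho_X(20t)$, then $q(e)\ge19/40$ gives a score above $0.336>1/3$. ∎

## 3 Technical Overview

**Generic algorithm.** We maintain a set $U$ of active vertices. A round samples centers $S\subseteq U$, proposes edges $X\subseteq E(S,U\setminus S)$, and applies a threshold test to $X$. Each accepted edge assigns a vertex to a center. The assigned vertices and the sample then leave $U$.

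To bound the cost, fix an optimal set $C^\star$ of $k$ centers. List the values $d(v,C^\star)$, $v\in V$, as $D_1\ge\dots\ge D_n$, and put
$$r_m=D_{\lceil m/2\rceil},\qquad\text{so that}\qquad\sum_{m=1}^n r_m^p\le2\,\mathsf{OPT}_k^p. \tag{2}$$
When $m$ vertices are active, we can afford any edge of length $O(r_m)$. The algorithm does not know $r_m$, but if $X$ contains $20t$ affordable edges, then $\mathrm{Test}(X,t)$ accepts only affordable edges.

**Overview of Peel (Appendix A).** In a general metric we sample $L$ centers and propose every edge from them to the other active vertices. One of the centers has $\Omega(m/k)$ such edges of length at most $2r_m$, so we take $t=\Theta(m/k)$. A round then removes an $\Omega(1/(kL))$ fraction of the active vertices.

**Theorem 3.1.** *For every $n$-point metric space in the R-model and all $k,p\ge1$, the algorithm Peel w.h.p. returns a $2^{p+1}$-Coreset+ of size $O(k\log^3n)$ using $O(nk\log^3n)$ queries.*

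**Overview of Peel-D (Appendix B).** In a doubling metric we sample $kL$ centers at once, so that $\Omega(m)$ vertices are within $2r_m$ of a center. A search tree on the centers, built from threshold tests, proposes polylogarithmically many edges per vertex. One of these leads to a 2-approximate nearest center. We can then take $t=\Theta(m)$, and polylogarithmically many rounds suffice.

**Theorem 3.2.** *If the doubling dimension is bounded, then for all $k,p\ge1$, the algorithm Peel-D w.h.p. returns a $(2\cdot4^p)$-Coreset+ of size $O(k\log^5n)$ using $O((n+k^2)\log^7n)$ queries.*

**Overview of the refinement (Appendix C).** In a doubling metric, allowing $O(k\log n)$ centers reduces the optimum by any desired constant factor. It therefore suffices to run Peel-D with a larger $k$.

**Theorem 3.3.** *If the doubling dimension is bounded, then for every constant $\varepsilon\in(0,1)$ and all $k,p\ge1$, one can w.h.p. compute an $\varepsilon$-Coreset+ of size $O(k\log^6n)$ using $O((n+k^2)\log^9n)$ queries.*

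## 4 Conclusion

All three algorithmic guarantees of [1] follow from one test that separates edges of rank at most $t$ from edges of rank above $20t$. In doubling metrics, the $k^2$ term arises only from building the search tree. It would be interesting to know whether an equally short argument removes it.

## References

[1] R. Raychaudhury, A. Esmailpour, S. Galhotra, S. Sintos. Metric $k$-clustering using only weak comparison oracles. ICLR 2026. arXiv:2601.19333.

[2] R. Addanki, S. Galhotra, B. Saha. How to design robust algorithms using noisy comparison oracle. PVLDB 14, 2021. arXiv:2105.05782.

[3] S. Galhotra, R. Raychaudhury, S. Sintos. $k$-Clustering with comparison and distance oracles. Proc. ACM Manag. Data, 2024.

[4] R. Raychaudhury, W.-Z. Li, S. Das, S. Galhotra, S. Sintos. Metric clustering and graph optimization problems using weak comparison oracles. COLT 2025.

[5] B. Geissmann, S. Leucci, C.-H. Liu, P. Penna. An optimal sorting algorithm for persistent random comparison faults. Preprint, 2025.

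[6] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, A. T. Suresh. Maximum selection and sorting with adversarial comparators. JMLR 19, 2018.

[7] P. Pradhan, A. Bhattacharya, R. Jaiswal. Improved algorithms for clustering with noisy distance oracles. arXiv:2602.18389, 2026.

[8] J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. AAAI 2024.

[9] R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. UAI 2002.

[10] R. Krauthgamer, J. R. Lee. The black-box complexity of nearest-neighbor search. Theoret. Comput. Sci. 348, 2005.

[11] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput. 35, 2006.

[12] N. Alon, R. Yuster. The 123 theorem and its extensions. J. Combin. Theory Ser. A 72, 1995.

[13] S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.

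[14] M. Ackermann, M. Märtens, C. Raupach, K. Swierkot, C. Lammersen, C. Sohler. StreamKM++: A clustering algorithm for data streams. ACM J. Exp. Algorithmics 17, 2012.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

## A Algorithm for General Metrics

### A.1 Peel

Start with $U=V$. While $m:=|U|\ge200kL^2$, perform the following round.

1. *Sampling.* Let $S$ be the set obtained by $L$ independent uniform draws from $U$. Put $W=U\setminus S$, $X=E(S,W)$ and $t=\lfloor m/(100k)\rfloor$.
2. *Mapping.* Construct $\mathrm{Test}(X,t)$. For each $v\in W$ with an accepted edge $\{s,v\}\in X$, choose one such edge and set $\mathcal M(v)=s$.
3. *Removal.* Make each vertex of $S$ a center, mapped to itself. Delete all mapped vertices from $U$.

When the loop ends, each remaining vertex becomes a center, mapped to itself.

### A.2 Analysis

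Every query in a round involves an edge with an endpoint in $S$, and $S$ is then deleted. Hence $E(U)$ is fresh at the start of every round. The loop condition ensures $t\ge2L^2$.

**Lemma A.1 (Heavy groups).** *Every set $U$ of $m\ge1$ vertices contains disjoint groups, each of size at least $m/(4k)$ and diameter at most $2r_m$, whose total size is at least $m/4$.*

*Proof.* Fewer than $m/2$ vertices are farther than $r_m$ from $C^\star$. Group the other vertices of $U$ by their nearest center in $C^\star$, and discard the groups smaller than $m/(4k)$. This discards at most $m/4$ vertices. ∎

**Lemma A.2 (One round).** *Suppose $t\ge2L^2$ and $X\subseteq E(S,W)$ is fresh. Suppose also that $X$ has at least $20t$ edges of length at most $R$, and at most $\Delta$ edges at each vertex of $W$. Then w.h.p. Step 2 maps at least $t/(2\Delta)$ vertices, and each vertex it maps is within distance $R$ of its center.*

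*Proof.* By Lemma 2.1, every accepted edge has length at most $\rho_X(20t)\le R$, and at least $t-L^2\ge t/2$ edges are accepted. ∎

**Lemma A.3 (Total cost).** *Suppose that each vertex removed in a round with $m$ active vertices is within distance $\beta r_m$ of its center. Then the total cost is at most $2\beta^p\,\mathsf{OPT}_k^p$.*

*Proof.* Number the vertices $v_1,\dots,v_n$ in reverse order of removal, starting with those left at the end, which cost nothing. If $v_j$ is removed in a round with $m$ active vertices, then $j\le m$. Thus $d(v_j,\mathcal M(v_j))\le\beta r_m\le\beta r_j$. Now sum the $p$-th powers and apply (2). ∎

**Proof of Theorem 3.1.** Consider a round. Except with probability $(3/4)^L$, some $s\in S$ lies in a group from Lemma A.1. That group has at least $m/(4k)-L\ge m/(5k)\ge20t$ vertices in $W$, all within $2r_m$ of $s$. So Lemma A.2 applies with $R=2r_m$ and $\Delta=L$. By a union bound this holds in all of the at most $n$ rounds, and Lemma A.3 bounds the cost by $2^{p+1}\mathsf{OPT}_k^p$.

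Each round removes at least $t/(2L)\ge m/(400kL)$ vertices. Hence there are $O(kL\log n)$ rounds, and their values of $m$ sum to $O(nkL)$. A round opens at most $L$ centers and makes $O(|X|L)=O(mL^2)$ queries. Fewer than $200kL^2$ centers are added at the end. In total there are $O(k\log^3n)$ centers and $O(nk\log^3n)$ queries. ∎

## B Bounded Doubling Dimension

Put $\Lambda=3\lambda^4$ and $K=(20\Lambda)^3$, and take $c$ large enough that $L\ge K^2$.

### B.1 Peel-D

Run Peel with Step 1 replaced by the following.

**Sampling.** Let $S$ be the set obtained by $kL$ independent uniform draws from $U$. Put $W=U\setminus S$ and $t=\lfloor m/100\rfloor$.

**Building a tree.** Each node holds a set $T\subseteq S$, and the root holds $S$. A node with $\tau:=|T|<2L^2$ is a leaf. At any other node, proceed as follows.

1. Set $t_1=\lfloor\tau^2/(4K^3)\rfloor$, $t_2=20\Lambda t_1$ and $t_3=20\Lambda t_2$. For $i=1,2,3$, construct $\mathrm{Test}_i=\mathrm{Test}(E(T),t_i)$ with independent coins. Let $Z$ be the set of endpoints of their reference edges, so $|Z|\le6L^2$.
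2. For $x\in T$, let $\mathrm{In}(x)$ be the set of $y\in T\setminus\{x\}$ such that $\mathrm{Test}_1$ accepts $\{x,y\}$. Define $\mathrm{Out}(x)$ in the same way from $\mathrm{Test}_3$. These sets serve as an inner and an outer ball around $x$.
3. Choose the *pivot* $x\in T$ that minimizes $|\mathrm{Out}(x)|^2+|T\setminus\mathrm{In}(x)|^2$. The *near child* holds $\mathrm{Out}(x)\setminus Z$, and the *far child* holds $T\setminus(\mathrm{In}(x)\cup Z)$. The two sets may overlap.

**Searching.** Each $v\in W$ walks down from the root and collects a list. At an inner node it lists $Z\cup\{x\}$. It then moves to the near child if $\mathrm{Test}_2$ accepts $\{v,x\}$, and to the far child otherwise. At a leaf it lists all of $T$. Let $X$ consist of the edges from each $v\in W$ to the vertices on its list.

### B.2 Analysis

For a set $T$, write $\rho=\rho_{E(T)}$. Let $N(R)$ count the ordered pairs in $T\times T$ at distance at most $R$, including the diagonal. We first show that multiplying a rank by a constant at least doubles the corresponding length.

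**Lemma B.1.** *Let $u$ be an integer with $|T|\le u\le|E(T)|$. Then $N(2\rho(u))\le\Lambda u$. Consequently, $\rho(\Lambda u)>2\rho(u)$ whenever $\Lambda u\le|E(T)|$.*

*Proof.* Let $R=\rho(u)$. Choose a maximal subset of $T$ with pairwise distances greater than $R/2$, and assign each vertex of $T$ to its nearest chosen point. This gives cells of diameter at most $R$. Let their sizes be $n_i$, and write $i\sim j$ if the chosen points of cells $i$ and $j$ are within $3R$.

A ball of radius $3R$ is covered by $\lambda^4$ balls of radius $3R/16$, each containing at most one chosen point. So each $i$ has at most $\lambda^4$ indices $j\sim i$, counting $i$ itself. Therefore
$$N(2R)\le\sum_{i\sim j}n_in_j\le\sum_{i\sim j}\frac{n_i^2+n_j^2}{2}\le\lambda^4\sum_i n_i^2\le\lambda^4N(R)=\lambda^4(|T|+2u)\le\Lambda u.$$
The second claim follows because $N(\rho(\Lambda u))>\Lambda u$. ∎

**Lemma B.2.** *W.h.p., building and searching the tree takes $O(|S|^2L+|W|L^3)$ queries. Each $v\in W$ has $O(L^3)$ edges in $X$, one of which has length at most $2d(v,S)$. The set $X$ is fresh afterwards.*

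*Proof.* *Validity of the tests.* At an inner node, $\tau\ge2L^2\ge8K^3$. Hence $t_1\ge\tau^2/(8K^3)\ge\tau\ge2L^2$ and $20t_3\le Kt_1\le|E(T)|$. The ranks are therefore in the ranges required by Lemmas 2.1 and B.1.

The oracle's answers form a fixed table, and the input of a test is determined by the construction of its node's proper ancestors. We may thus analyze each test as if it were built directly after those ancestors, before anything else in the tree. At that moment $E(T\cup W)$ is fresh, because every query at an ancestor involved a reference edge whose endpoints lie in $S\setminus T$. So Lemma 2.1 applies to each test with $F=E(T\cup W)$.

Let $\gamma=1/(16K^3)$ and $h=\lceil2\gamma^{-1}\ln n\rceil$. A binary tree has $n^{O(1)}$ positions of depth at most $h$. By a union bound, we may assume that all tests down to that depth satisfy Lemma 2.1.

At an inner node, put $a_i=\rho(t_i)$ and $b_i=\rho(20t_i)$. Then $\mathrm{Test}_i$ accepts every non-reference edge of $F$ of length at most $a_i$, and no edge of $F$ longer than $b_i$. Lemma B.1 gives
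$$a_2>2b_1,\qquad a_3>2b_2,\qquad N(2b_3)\le Kt_1. \tag{3}$$

*Size of the tree.* We have $\sum_x|\mathrm{In}(x)|\ge2(t_1-L^2)\ge t_1$. Every vertex of $\mathrm{Out}(x)$ is within $b_3$ of $x$. By (3), both $\sum_x|\mathrm{Out}(x)|$ and each $|\mathrm{Out}(x)|^2$ are at most $Kt_1$. Hence
$$\sum_x|\mathrm{Out}(x)|^2\le(Kt_1)^{3/2}\le\tau t_1/2 .$$
Since $|T\setminus\mathrm{In}(x)|^2\le\tau^2-\tau|\mathrm{In}(x)|$, we obtain
$$\frac1\tau\sum_{x\in T}\Bigl(|\mathrm{Out}(x)|^2+|T\setminus\mathrm{In}(x)|^2\Bigr)\le\frac{t_1}2+\tau^2-t_1\le(1-\gamma)\tau^2 .$$
The pivot does at least as well as this average. Thus the sum of $|T|^2$ over the nodes at depth $j$ is at most $(1-\gamma)^j|S|^2$. The tree has depth at most $h=O(\log n)$, and building it takes $O(|S|^2L)$ queries. A search makes at most $L^2$ queries and lists $O(L^2)$ vertices per level.

*Quality of the lists.* Let $y$ be the nearest vertex of $S$ to $v$, and suppose $y$ is not listed. Then at some inner node on the path of $v$, we have $y\in T\setminus(Z\cup\{x\})$, and $v$ moves to a child that does not contain $y$.

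Suppose $\mathrm{Test}_2$ accepted $\{v,x\}$ there. Then $d(x,y)\le2d(v,x)\le2b_2<a_3$. Since $y\notin Z$, the edge $\{x,y\}$ is not a reference edge, so $y\in\mathrm{Out}(x)\setminus Z$. This puts $y$ in the near child, a contradiction.

So $\mathrm{Test}_2$ rejected $\{v,x\}$, which is not a reference edge, and $y\in\mathrm{In}(x)$. Thus $d(v,x)>a_2>2b_1\ge2d(x,y)$. The triangle inequality gives $d(v,x)\le2d(v,y)$, and $x$ is on the list.

*Freshness.* Every query made in building or searching involves an edge of $E(S)$. Hence $X\subseteq E(S,W)$ remains fresh. ∎

**Proof of Theorem 3.2.** As in Appendix A, $E(U)$ is fresh at the start of each round. The sample misses a given group from Lemma A.1 with probability at most $(1-\frac1{4k})^{kL}\le e^{-L/4}$, so w.h.p. it meets them all. Then at least $m/4-kL\ge m/5\ge20t$ vertices $v\in W$ have $d(v,S)\le2r_m$. By Lemma B.2, Lemma A.2 applies with $R=4r_m$ and $\Delta=O(L^3)$. Lemma A.3 bounds the cost by $2\cdot4^p\,\mathsf{OPT}_k^p$.

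Each round removes $\Omega(m/L^3)$ vertices. Hence there are $O(L^4)$ rounds, and their values of $m$ sum to $O(nL^3)$. A round opens at most $kL$ centers and makes $O(k^2L^3+mL^4)$ queries. The totals are $O(kL^5)$ centers and $O((n+k^2)L^7)$ queries. ∎

## C Improving the Approximation Quality

**Algorithm.** Put $\eta=\varepsilon/24$ and
$$k'=k\,(\lceil\log_2n\rceil+1)\,\lambda^{\lceil\log_2(1/\eta)\rceil}=O(k\log n).$$
If $k'\ge n$, make every vertex its own center. Otherwise run Peel-D with $k'$ in place of $k$.

**Proof of Theorem 3.3.** Assume $k'<n$, since the other case has cost zero. Theorem 3.2 gives the bounds on centers and queries.

For the cost, let $R=(\mathsf{OPT}_k^p/n)^{1/p}$. For each center of $C^\star$ and each $j=0,\dots,\lceil\log_2n\rceil$, cover the ball of radius $2^jR$ around it by $\lambda^{\lceil\log_2(1/\eta)\rceil}$ balls of radius at most $\eta2^jR$. The centers of the covering balls form a set $C'$ of at most $k'$ vertices.

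Every $v$ has $d(v,C^\star)\le n^{1/p}R\le nR$. Taking the least $j\ge0$ with $d(v,C^\star)\le2^jR$ shows that $d(v,C')\le\eta\max\{R,\,2d(v,C^\star)\}$. Therefore
$$\mathsf{OPT}_{k'}^p\le\eta^p\bigl(nR^p+2^p\,\mathsf{OPT}_k^p\bigr)\le(3\eta)^p\,\mathsf{OPT}_k^p .$$
By Theorem 3.2, the returned mapping w.h.p. has cost at most
$$2\cdot4^p\,\mathsf{OPT}_{k'}^p\le2(\varepsilon/2)^p\,\mathsf{OPT}_k^p\le\varepsilon\,\mathsf{OPT}_k^p .\qquad∎$$
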